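\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Secret Key Generation from Correlated Sources and Noisy Secure Links: A Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one link is better than another for secret key generation, if it is to be used together with correlated sources and unlimited two-way public discussion. Sources and links are i.i.d.\ with finite alphabets. We show that a link $Q$ gives at least as much key as a noisy secure link $Q'$ next to every source if and only if public discussion can convert $Q$ into $Q'$, under per-letter fidelity and weak secrecy criteria, at zero net key rate. More precisely, the largest advantage of $Q'$ over $Q$ equals the net key cost of this conversion. We also determine the closure of the set of gains that finitely many secure links can have next to one source: the only constraints are those imposed by conversions. Both results extend to links whose eavesdropper observes a function of the legitimate pair, with net leakage in place of key cost. The characterizations are multi-letter, but have single-letter consequences. For instance, next to a suitable source, the gains of any finitely many such links are arbitrarily close to their Gohari--Anantharam bounds.
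\end{abstract}

\section{Introduction}
In the source model of Maurer \cite{maurer} and of Ahlswede and Csisz\'ar \cite{ac}, Alice and Bob use public discussion to turn correlated observations into a key that is hidden from an eavesdropper, Eve. The combination of such a source with a wiretap channel was studied in \cite{kdw,per,bps}. Cao and Kang \cite{ck} found the one-way capacity when the source is accompanied by a rate-limited public link and a noiseless secure link. They observed that one secure bit can then yield more than one key bit. That gain comes from the shortage of public communication. If public discussion is free, a noiseless secure link adds exactly its rate, whatever the source \cite{rw,cehhor}.

A physical secure link, such as a frequency band that Eve cannot hear, is noisy. One could first make it noiseless by channel coding. If this separation were optimal, secure links would be ranked by their Shannon capacities. We ask how they are actually ranked. When can one link replace another next to every source? Which lists of gains can several links have next to the same source?

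We answer both questions for unlimited two-way discussion. If $Q$ can be converted into $Q'$, then $Q$ can replace $Q'$. Theorem~\ref{th:compare} shows that, for a secure link $Q'$, this condition is also necessary, and that the cost of conversion is exactly the largest loss caused by the replacement. Theorem~\ref{th:range} shows that every list of gains consistent with conversions is approached by a single source. Thus two-way key capacities with side sources form a complete family of monotones for conversion into secure links. Both theorems also allow Eve to observe a function of the two ends of the link.

The model for these statements is the comparison of experiments by Blackwell and Le Cam \cite{blackwell,lecam}. Buscemi \cite{buscemi} proved an analogue for quantum states, with nonlocal games as the tests. Here the only test allowed is an ordinary key capacity, so there is no referee to enforce rules. The closest results on keys compare two eavesdroppers for the same legitimate pair, and give sufficient conditions \cite{ga,ggk}. Activation of one distribution by another is considered in \cite{mw,pa,pgr}, and the cost of forming a distribution from key in \cite{rw,winter}. Maximizing a gain over all companions is the idea of potential capacity of Winter and Yang \cite{wy}. For quantum states, one classical bit per copy can unlock an unbounded key rate \cite{lyq}. We know of no earlier necessary and sufficient condition for comparing two links.

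Our main tool is a source that acts as the missing referee. It pays key to users who supply secret samples of a prescribed link. We show that every interactive protocol for this source can be turned into a conversion that is nearly as profitable.

\section{System Model and Main Result}
All alphabets are finite, logarithms are to base $2$, and $\|\cdot\|$ is total variation distance. A \emph{source} $P$ is the law of a triple $(X,Y,Z)$, and a \emph{link} $Q$ is the law of a triple $(A,B,E)$. In both cases the entries go to Alice, Bob and Eve, respectively, and samples are i.i.d. In $P\otimes Q$ they receive one independent sample of each per unit time.

A link is \emph{secure} if $E$ is constant. It is \emph{deterministically tapped} if $E=e(A,B)$ for a function $e$, and we then identify it with the law of $(A,B)$. A secure erasure or additive-noise channel is equivalent to the link obtained from a uniform input: Alice can send any letter by announcing its difference from $A$.

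In a protocol on $n$ samples, Alice and Bob use finite private randomness and exchange finitely many public messages, with transcript $F$. Let $\sA$ and $\sB$ denote their samples and randomness, and $\sE$ Eve's samples. If Bob computes $K$ from $(\sB,F)$, the \emph{yield} is
\begin{equation}
\mathcal Y=H(K|\sE,F)-H(K|\sA,F).
\end{equation}
The two-way secret key capacity $S$ satisfies
\begin{equation}
S=\sup \mathcal Y/n,\label{eq:yield}
\end{equation}
where the supremum is over all $n$, protocols and $K$. Indeed, ``$\le$'' is Fano's inequality, and ``$\ge$'' follows by repeating the protocol and applying one-way key distillation \cite{maurer,ac}. We also use the standard inequality
\begin{equation}
I(\sA;\sB|F,U)\le I(\sA;\sB|U),\label{eq:inter}
\end{equation}
which holds for any $U$, by induction on the messages. The \emph{gain} of $Q$ next to $P$ is $S(P\otimes Q)-S(P)$.

Let $Q$ be any link, and let $Q'$ be deterministically tapped, with variables $(A',B',E')$ and function $e$. A \emph{conversion} $\pi$ is a protocol on $n$ samples of $Q$ in which Alice outputs $\hat A^n$, and Bob outputs $\hat B^n$ and $K$. Put $W_t=(\hat A_t,\hat B_t)$ and $\hat E_t=e(W_t)$. Let $\bar P_\pi$ be the average of the laws of $W_1,\dots,W_n$, and let
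\begin{equation}
\val(\pi)=\tfrac1n\big[H(W^n,K|\hat E^n,\sE,F)-H(K|\sA,F)\big].
\end{equation}
The \emph{deficiency} of $Q$ with respect to $Q'$ is
\begin{align}
\Delta(Q\to Q')={}&H(A',B'|E')\nonumber\\
&-\lim_{\eta\downarrow0}\ \sup_{\pi:\,\|\bar P_\pi-Q'\|\le\eta}\val(\pi).\label{eq:def}
\end{align}
It is the least shortfall in the equivocation of the outputs, net of the key produced on the side. It may be negative. It is finite, since publicly drawn outputs have value $0$, and no value exceeds $S(Q)$ plus the logarithm of the number of output pairs. Pairs outside the support of $Q'$ occur with vanishing frequency. Hence, by Fano's inequality, $\Delta$ is unchanged if we enlarge the alphabets or alter $e$ off the support.

For a secure target, the deficiency is a key cost. The following statement is proved in Appendix~\ref{app:key}.

\begin{Proposition}\label{pr:key}
Let $Q'$ be secure. Then $\Delta(Q\to Q')$ is the infimum of the numbers $R$ with the following property. For every $\epsilon>0$, some protocol uses $n$ samples of $Q$ and a uniform secret key $K_0$ to output pairs $W_1,\dots,W_n$ and keys $K_A,K_B\in\mathcal K$ with
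\begin{align}
H(K_0)-\log|\mathcal K|&\le nR,\label{eq:k1}\\
\|P_{W_t}-Q'\|&\le\epsilon\quad\text{for all }t,\label{eq:k2}\\
H(W^n,K_B|\sE,F)&\ge n(H(A',B')-\epsilon)+\log|\mathcal K|,\label{eq:k3}\\
H(K_B|K_A)&\le n\epsilon.\label{eq:k4}
\end{align}
\end{Proposition}

Conditions (\ref{eq:k2}) and (\ref{eq:k3}) say that the outputs have nearly the right law and, in normalized divergence, are nearly independent of each other, of the new key and of Eve's view. Our first main result is as follows.

\begin{Theorem}\label{th:compare}
For every link $Q$ and every deterministically tapped link $Q'$,
\begin{equation}
\sup_P\big[S(P\otimes Q')-S(P\otimes Q)\big]=\Delta(Q\to Q'),
\end{equation}
where $P$ ranges over all finite sources. In particular, $S(P\otimes Q)\ge S(P\otimes Q')$ for every $P$ if and only if $\Delta(Q\to Q')\le0$.
\end{Theorem}

For links $Q_0,\dots,Q_m$ and a probability vector $\theta$, let $Q_\theta$ be the link that shows a label $j\sim\theta$ to all three parties and then gives them a sample of $Q_j$. It is deterministically tapped if every $Q_j$ is.

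\begin{Theorem}\label{th:range}
Let $Q_1,\dots,Q_m$ be deterministically tapped links. Let $Q_0$ be the constant link, and put $v_0=0$. A vector $(v_1,\dots,v_m)$ lies in the closure of
\begin{equation*}
\big\{\big(S(P\otimes Q_j)-S(P)\big)_{j=1}^m:\ P\text{ a finite source}\big\}
\end{equation*}
if and only if
\begin{equation}
\sum_{j=0}^m\theta_jv_j-v_i\le\Delta(Q_i\to Q_\theta)\label{eq:arb}
\end{equation}
for all $i\in\{0,\dots,m\}$ and all probability vectors $\theta$. In particular, this closure is convex.
\end{Theorem}

Condition (\ref{eq:arb}) says that, at the prices $v_j$, no link can be converted into a mixture of the links at a profit.

\section{The Converse}
\begin{Lemma}\label{le:conv}
If $Q'$ is deterministically tapped, then for all $P$ and $Q$,
\begin{equation*}
S(P\otimes Q')\le S(P\otimes Q)+\Delta(Q\to Q').
\end{equation*}
\end{Lemma}
\begin{proof}
Fix $\epsilon>0$. By (\ref{eq:yield}), some protocol $\Gamma$ on $r$ samples of $P\otimes Q'$ has yield greater than $r(S(P\otimes Q')-\epsilon)$. The yield of $\Gamma$ is continuous in the law of $(A',B')$, so this inequality persists near $Q'$. Choose a conversion $\pi$, of length $n$, with $\bar P_\pi$ in this neighborhood and
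\begin{equation}
\val(\pi)-H_{\bar P_\pi}(W|\hat E)\ge-\Delta(Q\to Q')-\epsilon.\label{eq:choice}
\end{equation}
A public uniform permutation of the outputs leaves the value unchanged, so we may assume that every $W_t$ has law $\bar P_\pi$.

Run $\pi$ independently $r$ times. Let $\mathbf W_t$ and $\hat{\mathbf E}_t$ collect $W_t$ and $\hat E_t$ from these runs, and let $\mathbf K$ collect Bob's variables $K$. The entries of $\mathbf W_t$ are i.i.d.\ with law $\bar P_\pi$. For each $t$, run $\Gamma$ on $\mathbf W_t$ and $r$ fresh samples of $P$. Let $K'_t$ be Bob's output, and let $T_t$ consist of the transcript and Eve's source samples. Let $D$ consist of all the $\hat{\mathbf E}_t$ and everything Eve sees in the runs of $\pi$.

The pairs $(K'_t,T_t)$ arise from the $\mathbf W_t$ through independent channels. Apply data processing to the divergence of $P_{\mathbf W^n|\mathbf K,D}$ from $\prod_tP_{\mathbf W_t|\hat{\mathbf E}_t}$. This gives
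\begin{align}
&\sum_tH(K'_t,T_t|\hat{\mathbf E}_t)-H(K'^n,T^n|\mathbf K,D)\nonumber\\
&\qquad\le\sum_tH(\mathbf W_t|\hat{\mathbf E}_t)-H(\mathbf W^n|\mathbf K,D).\label{eq:dp}
\end{align}
Therefore
\begin{align}
&H(K'^n,\mathbf K|T^n,D)\nonumber\\
&=H(\mathbf K|D)+H(K'^n,T^n|\mathbf K,D)-H(T^n|D)\nonumber\\
&\ge\sum_tH(K'_t|T_t,\hat{\mathbf E}_t)+H(\mathbf W^n,\mathbf K|D)\nonumber\\
&\quad-nrH_{\bar P_\pi}(W|\hat E),\label{eq:eq}
\end{align}
where (\ref{eq:eq}) uses (\ref{eq:dp}) and $H(T^n|D)\le\sum_tH(T_t|\hat{\mathbf E}_t)$.

Eve's view is a function of $(T^n,D)$. Alice's uncertainty about $(K'^n,\mathbf K)$ is at most the sum of her uncertainties in the separate runs. By (\ref{eq:choice}) and (\ref{eq:eq}), the combined protocol, which uses $nr$ samples of $P\otimes Q$, has yield at least
\begin{equation*}
nr\big[S(P\otimes Q')-\Delta(Q\to Q')-2\epsilon\big].
\end{equation*}
The lemma follows from (\ref{eq:yield}).
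\end{proof}

This proves ``$\le$'' in Theorem~\ref{th:compare}. Sorting samples by their labels gives $S(P\otimes Q_\theta)\ge\sum_j\theta_jS(P\otimes Q_j)$. Lemma~\ref{le:conv} with $Q=Q_i$ and $Q'=Q_\theta$ then shows that (\ref{eq:arb}) is necessary.

\section{The Achievability}
Both remaining directions follow from one construction.

\begin{Proposition}\label{pr:main}
Let $Q_0,\dots,Q_m$ be any deterministically tapped links, and let $v_0,\dots,v_m$ be real numbers. Put
\begin{equation}
R(Q)=\sup_\theta\Big[\sum_j\theta_jv_j-\Delta(Q\to Q_\theta)\Big].
\end{equation}
For every finite family $\mathcal Q$ of links and every $\epsilon>0$, there are a source $P$ and a number $c$ such that
\begin{align}
S(P\otimes Q_j)&\ge c+v_j-\epsilon&&(0\le j\le m),\label{eq:low}\\
S(P\otimes Q)&\le c+R(Q)+\epsilon&&(Q\in\mathcal Q).\label{eq:up}
\end{align}
\end{Proposition}

For Theorem~\ref{th:compare}, take the single link $Q'$ with price $0$ and $\mathcal Q=\{Q\}$, and subtract (\ref{eq:up}) from (\ref{eq:low}). For Theorem~\ref{th:range}, take $\mathcal Q=\{Q_0,\dots,Q_m\}$. Condition (\ref{eq:arb}) says that $R(Q_i)\le v_i$, so every gain is within $2\epsilon$ of $v_i$.

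The source $P$ is designed as follows.
\begin{itemize}
\item Each sample holds one secret and many \emph{boxes}. Opening any box lets Alice and Bob share the secret.
\item By choosing a box, they submit a label and a block of private pairs.
\item Opening the box leaks information to Eve. Her remaining uncertainty about the secret is her uncertainty about the block, plus a large bonus if the block has the right type.
\end{itemize}

\emph{Source generation}: Give all $Q_j$ common alphabets $\mathcal A,\mathcal B$, regarded as cyclic groups. Let $e_j$ be Eve's function in $Q_j$, and let $H_j$ be $H(A,B|E)$ under $Q_j$. The parameters $\delta,c,k,N$ will be chosen in this order, with
\begin{equation*}
c_0=\min_j(c+v_j-H_j)>0.
\end{equation*}
Call $w\in(\mathcal A\times\mathcal B)^k$ \emph{typical} for $j$ if its type is within $\delta$ of $Q_j$. Put $\ell_j(w)=\lfloor k(c+v_j-H_j)\rfloor$ for such $w$, and $\ell_j(w)=0$ otherwise. One sample of a source $P^*$ is generated in four steps.
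\begin{enumerate}
\item Draw independent uniform pads $X_0\in\mathcal A^k$ and $Y_0\in\mathcal B^k$. A box is a triple $u=(j,s,s')$ with $0\le j\le m$, $s\in\mathcal A^k$ and $s'\in\mathcal B^k$. Let $M$ be the number of boxes, and put $w_u=(X_0+s,Y_0+s')$.
\item Let $T_u=e_j(w_u)$, computed letter by letter. Let $V_u$ be $w_u$ followed by $\ell_j(w_u)$ fresh fair bits. Identify the possible values of $V_u$ with distinct elements of a cyclic group $\mathcal G$. Draw $\Omega$ uniformly from $\mathcal G$, and put
\begin{equation*}
L_u=(T_u,\Omega+V_u).
\end{equation*}
Let $\mathcal L$ be a common alphabet for the $L_u$.
\item Independently, draw uniformly random functions
\begin{equation*}
\rho:\mathcal G\to\mathcal G,\quad h_u:\mathcal L\to[N],\quad\tilde\kappa_u:[N]\to\mathcal G.
\end{equation*}
Put $G=\rho(\Omega)$ and $\xi_u=h_u(L_u)$. Let $\kappa_u$ be the table $\tilde\kappa_u$ with its entry at $\xi_u$ overwritten by $G$.
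\item The three parties receive
\begin{align*}
X&=(X_0,G,(\xi_u)_u),\qquad Y=(Y_0,(\kappa_u)_u),\\
Z&=(\rho,(h_u)_u,(\tilde\kappa_u)_u).
\end{align*}
\end{enumerate}
Two properties follow directly from step 3.
\begin{itemize}
\item[(a)] The tuple $(G,(\xi_u),(\tilde\kappa_u))$ is uniform and independent of everything drawn in steps 1 and 2.
\item[(b)] Given all of these variables, the values $\rho(\omega)$ for $\omega\ne\Omega$ and $h_u(l)$ for $l\ne L_u$ are independent and uniform.
\end{itemize}

Let $P$ give a sample of $P^*$ with probability $1/k$, and otherwise a blank symbol to all parties. By the law of large numbers,
\begin{equation}
S(P\otimes Q)=\tfrac1kS(P^*\otimes Q^{\otimes k}).\label{eq:dil}
\end{equation}

\emph{Key generation}: Take one sample of $P^*$ and $k$ samples of $Q_j$. Bob announces $s'=B^k-Y_0$. Alice announces $s=A^k-X_0$ and $\xi_u$, where $u=(j,s,s')$. Bob outputs $K=\kappa_u(\xi_u)=G$, which Alice knows.

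Here $w_u=(A^k,B^k)$, and $u$ is independent of $(A^k,B^k,\Omega)$. Eve's view is a function of $(Z,u,L_u)$, and $Z$ is independent of $(\Omega,u,L_u)$. Also $H(\Omega|G,\rho)\le\log\Ex|\rho^{-1}(G)|\le1$. Hence
\begin{align}
\mathcal Y&\ge H(\Omega|u,L_u)-1=H(V_u|u,T_u)-1\nonumber\\
&=kH_j+\Ex\,\ell_j(A^k,B^k)-1.
\end{align}
For any $\delta$ and $c$, this proves (\ref{eq:low}) for all large $k$ and all $N$.

\emph{Other protocols}: The main step is the next lemma, proved in Appendix~\ref{app:sim}.

\begin{Lemma}\label{le:sim}
Fix $\delta,c,k$ and a link $Q$. For all large $N$ the following holds. Given any $n$ and any protocol on $n$ samples of $P^*\otimes Q^{\otimes k}$ with yield $\mathcal Y$, there is a conversion $\pi$ on $nk$ samples of $Q$ whose output consists of $n$ blocks $\mathbf W_t\in(\mathcal A\times\mathcal B)^k$ with public labels $J_t$, such that
\begin{equation}
\mathcal Y\le nk\val(\pi)+\sum_{t=1}^n\Ex\,\ell_{J_t}(\mathbf W_t)+2n.\label{eq:sim}
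\end{equation}
\end{Lemma}

Each letter of block $t$ carries the label $J_t$, so $\pi$ has the output alphabet and the tapping function of the mixtures $Q_\theta$. For $Q\in\mathcal Q$, let $g_Q(\eta)$ be the supremum of
\begin{equation*}
\val(\pi)+\sum_j\theta_j(v_j-H_j)
\end{equation*}
over all $\theta$ and all conversions $\pi$ on $Q$ with $\|\bar P_\pi-Q_\theta\|\le\eta$. It is finite. Take near-maximizers as $\eta\downarrow0$, and pass to a subsequence along which $\theta$ converges. Then (\ref{eq:def}) gives $\lim_{\eta\downarrow0}g_Q(\eta)\le R(Q)$. We can therefore choose $\delta$, and then $c$, so that for all $Q\in\mathcal Q$,
\begin{equation}
g_Q(2\delta)\le R(Q)+\epsilon/2,\qquad g_Q(1)-c_0\delta\le R(Q).\label{eq:par}
\end{equation}
Choose $k\ge4/\epsilon$ so that (\ref{eq:low}) holds, and $N$ so that Lemma~\ref{le:sim} holds for every $Q\in\mathcal Q$.

For the conversion in Lemma~\ref{le:sim}, let $\theta$ be the average law of the labels. Let $\alpha$ be the expected fraction of blocks that are not typical for their labels. Then $\|\bar P_\pi-Q_\theta\|\le\delta+\alpha$, and (\ref{eq:sim}) gives
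\begin{equation*}
\frac{\mathcal Y}{nk}\le c+\val(\pi)+\sum_j\theta_j(v_j-H_j)-c_0\alpha+\frac2k.
\end{equation*}
Use the first inequality in (\ref{eq:par}) if $\alpha\le\delta$, and the second otherwise. In both cases $\mathcal Y/(nk)\le c+R(Q)+\epsilon$. With (\ref{eq:yield}) and (\ref{eq:dil}), this proves (\ref{eq:up}), and hence Proposition~\ref{pr:main}.

\section{Discussions}
The deficiency is a multi-letter quantity, but Theorem~\ref{th:range} turns single-letter converses for conversion into attainable gains. For a deterministically tapped link and $\lambda\ge1$, put
\begin{equation}
C_\lambda(Q)=\min_{P_{U|AB}}\big[I(A,B;U|E)+\lambda I(A;B|U)\big].
\end{equation}
The alphabet of $U$ can be bounded by Carath\'eodory's theorem, so $C_\lambda$ is continuous in the law of $(A,B)$. The quantity $C_1$ is the Gohari--Anantharam upper bound on $S(Q)$ \cite{ga,ag}. For a secure link, $C_\lambda$ is the Lagrangian form of the relaxed common information \cite{gs}. By compactness it increases, as $\lambda\to\infty$, to Wyner's common information \cite{wyner},
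\begin{equation*}
C(Q)=\min_{A-U-B}I(A,B;U).
\end{equation*}

\begin{Corollary}\label{co:single}
Let $Q_1,\dots,Q_m$ be deterministically tapped, $\lambda\ge1$ and $\epsilon>0$. There is one source next to which the gain of every $Q_j$ is within $\epsilon$ of $C_\lambda(Q_j)$.
\end{Corollary}
\begin{proof}
Let $Q$ and $Q'$ be deterministically tapped, and let $\pi$ be a conversion on $Q$. Generate $U^n$ from the samples by a channel that attains $C_\lambda(Q)$, and put $D=(K,F,U^n)$. Giving Eve $U^n$ in place of $\sE$ lowers her equivocation by at most $nI(A,B;U|E)$. Thus
\begin{align*}
n\val(\pi)\le{}&nI(A,B;U|E)+H(W^n|\hat E^n,D)\\
&+I(K;\sA|F,U^n).
\end{align*}
By (\ref{eq:inter}),
\begin{equation*}
I(K;\sA|F,U^n)+I(\hat A^n;\hat B^n|D)\le nI(A;B|U).
\end{equation*}
Since $\lambda\ge1$, the chain rule with $U'_t=(D,W^{t-1})$ gives
\begin{align*}
n\val(\pi)\le{}&nC_\lambda(Q)\\
&+\sum_t\big[H(W_t|\hat E_t,U'_t)-\lambda I(\hat A_t;\hat B_t|U'_t)\big].
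\end{align*}
By time sharing, the sum is at most $n[H_{\bar P_\pi}(W|\hat E)-C_\lambda(\bar P_\pi)]$. Continuity now gives
\begin{equation*}
\Delta(Q\to Q')\ge C_\lambda(Q')-C_\lambda(Q).
\end{equation*}
For $Q_\theta$, adding the label to $U$ increases neither term of the objective. Hence $C_\lambda(Q_\theta)\ge\sum_j\theta_jC_\lambda(Q_j)$, and $v_j=C_\lambda(Q_j)$ satisfies (\ref{eq:arb}).
\end{proof}

We first compare with the separation-based scheme. For a single secure link, the set in Theorem~\ref{th:range} is the interval $[I(A;B),C(Q)]$. Separate processing always gains $I(A;B)$, and the constant source gives no more. Corollary~\ref{co:single} reaches the upper end. The conversion that announces Wyner's variable $U$ shows that $\Delta(Q_0\to Q)\le C(Q)$, so nothing larger is possible.

For example, the secure link $Q'$ that erases a uniform bit with probability $1/2$ has $I=1/2$ and $C=1$ \cite{cuff}. Channel coding on this link can waste nearly half of its gain. This also refutes Conjecture~1 of \cite{ag}, which, applied to a source with and without an independent secure link, would bound every such gain by $I(A;B)$.

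The two ends of the interval do not determine the order of links. A doubly symmetric binary pair with correlation $\gamma\to0$ has $I\sim\gamma^2/(2\ln2)$ and $C\sim\gamma/\ln2$ \cite{wyner}, and both quantities are additive. Let the secure link $Q$ consist of a common bit of entropy $0.6$ and $r$ such pairs with $\gamma=1/r$. For large $r$, it has both a larger $I$ and a larger $C$ than the erasure link $Q'$. Fix $\lambda$ with $C_\lambda(Q')>0.9$. Taking $U$ to be the common bit gives $C_\lambda(Q)<0.7$ for large $r$. By Corollary~\ref{co:single}, $Q'$ is strictly better than $Q$ next to some source.

The set in Theorem~\ref{th:range} can even have dimension $m$, for every $m$. Fix a small $\eta>0$ and put $\lambda_0=1$. Choose alternately a symmetric binary secure link $Q_j$ so weak that $\lambda_{j-1}I\le\eta C$, and $\lambda_j>\lambda_{j-1}$ so large that $C_{\lambda_j}(Q_i)\ge(1-\eta)C(Q_i)$ for $i\le j$. Then $C_{\lambda_j}(Q_i)/C(Q_i)$ is within $\eta$ of $1$ for $i\le j$, and within $\eta$ of $0$ for $i>j$. This gives $m+1$ affinely independent points of the set.

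Our results have two limitations. The source $P$ is constructed for the links at hand, and its alphabets are very large. Also, although the link $Q$ in Theorem~\ref{th:compare} is arbitrary, the target $Q'$ must be deterministically tapped. We do not have a comparison theorem for targets with a noisy eavesdropper.

\section{Conclusion}
With free two-way discussion, a link can replace a noisy secure link next to every source exactly when it can be converted into that link at zero net key rate, in the sense of Proposition~\ref{pr:key}. Up to closure, conversions also account for all constraints on the gains of finitely many secure links. Shannon capacity determines the gain of a noiseless secure link, but noisy secure links are not ordered by capacity, even when their common information is also known.

\appendices
\section{Proof of Lemma~\ref{le:sim}}\label{app:sim}
We replace $P^*$ by a public message, and show that this message tells Eve little that she could not have produced herself. The proof uses Dueck's wringing \cite{dueck}, the disclosure of likely values as in lifting theorems \cite{gpw}, and planted random subsets as in proofs of the spread lemma \cite{alwz,mnsz}.

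Index the $nM$ boxes by $b=(t,u)$, where $t\in[n]$ is the sample. A symbol without its index denotes the whole collection. Here $\sE$ denotes Eve's link samples only, so that
\begin{equation*}
\mathcal Y=H(K|Z^n,\sE,F)-H(K|\sA,F).
\end{equation*}
Let $h_2$ be the binary entropy function, and fix $\beta\in(0,1/4)$ with
\begin{equation}
M\big[h_2(2\beta)+2\beta\log(|\mathcal L||\mathcal G|)\big]\le1/2.\label{eq:beta}
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They are uniform in $n$ and in the protocol.

For each $b$, draw a set $\cS_b\subseteq[N]$ that contains $\xi_b$, and contains each other position independently with probability $\beta$. Put
\begin{equation*}
\Phi=(\cS_b,\kappa_b|_{\cS_b})_b,\qquad\Upsilon=(\sB,\sE,\Omega,L).
\end{equation*}
Given $X$, all but $M$ entries of Bob's tables are independent and uniform. Hence $I(X;Y)\le M\log|\mathcal G|$, and (\ref{eq:inter}) gives $I(\xi;\sB|F)\le nO(1)$. The entropy of $(\sE,\Omega,L)$ is also $nO(1)$. Let $\nu$ be the law of a set that contains every position independently with probability $\beta$. Given $\xi_b$, the law of $\cS_b$ has density $\mathbf 1\{\xi_b\in\cS_b\}/\beta$ with respect to $\nu$. So the sets add at most $nM\log(1/\beta)$ bits, and
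\begin{equation}
I(\xi;\Upsilon,\cS|F)\le nO(1).\label{eq:budget}
\end{equation}

\emph{Step 1: opening boxes.} We extend $F$ by further messages from Alice, and write $F^*$ for the current transcript. Box $b$ is \emph{open} once such a message has disclosed $\xi_b$, and \emph{closed} until then. For any variable $D$, write $p(\xi_b|D)$ for the conditional probability of the realized value of $\xi_b$. We apply the following operations as long as one of them applies to some $b$.
\begin{itemize}
\item[(i)] If $I(\xi_b;\Upsilon,\cS|F^*)>\sqrt{\log N}$, Alice announces $\xi_b$.
\item[(ii)] If the event $\{b\text{ closed},\ p(\xi_b|F^*)\ge N^{-1/2}\}$ has probability greater than $N^{-1/4}$, Alice announces $\xi_b$ on this event, and a blank otherwise.
\end{itemize}
The sequence of operations depends only on the joint law, so this is a legitimate protocol.

Each message is a function of $(\xi,F^*)$, and so cannot increase $I(\xi;\Upsilon,\cS|F^*)$. Operation (i) lowers this quantity by more than $\sqrt{\log N}$. By (\ref{eq:budget}), it is used at most $n\,o(1)$ times. Operation (ii) raises the expected number of open boxes by more than $N^{-1/4}$, so it is used at most $nMN^{1/4}$ times.

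Define the outcome of an operation to be $L_b$ if it discloses $\xi_b$, and a blank otherwise. The outcome and $h_b$ determine the message. An outcome of (i) has entropy at most $\log|\mathcal L|$. In (ii), at most $\sqrt N$ positions have conditional probability at least $N^{-1/2}$. Eve looks for an $l$ that $h_b$ maps to such a position. By property (b), some $l\ne L_b$ passes this test with probability at most $|\mathcal L|N^{-1/2}$. Otherwise she predicts the outcome correctly. By Fano's inequality, its entropy given $Z^n$ and the current transcript is $O(N^{-1/2}\log N)$.

From now on $F^*$ is the final transcript. Let $L^\circ$ list $L_b$ for the open boxes. Summing over the operations gives
\begin{equation}
H(F^*,L^\circ|Z^n,F)\le n\,o(1).\label{eq:cheap}
\end{equation}

Let $\chi_b$ be the indicator that $b$ is closed, and put
\begin{equation*}
\imath_b=\log\frac{p(\xi_b|F^*,\Upsilon,\cS)}{p(\xi_b|F^*)}.
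\end{equation*}
The negative part of an information density has mean at most $1$. Since (i) no longer applies, $\Ex\,\imath_b^+\le\sqrt{\log N}+1$, and so $\Pr\{\imath_b>\frac14\log N\}=o(1)$. Since (ii) no longer applies, we have $\chi_bp(\xi_b|F^*,\Upsilon,\cS)\le N^{-1/4}$ outside an event of probability $o(1)$. Consequently
\begin{equation}
\Ex\Big[\chi_b\sum_{a\in[N]}\Pr\{\xi_b=a|D\}^2\Big]=o(1)\label{eq:coll}
\end{equation}
for $D=(F^*,\Upsilon,\cS)$. By convexity, (\ref{eq:coll}) also holds for every function $D$ of this triple that includes $F^*$.

\emph{Step 2: simulating the partial tables.} Let $\cI$ be the set of samples with at least one open box, and put
\begin{equation*}
\Sigma_0=(F^*,\sE,L^\circ,h,\tilde\kappa),\qquad\Sigma=(\Sigma_0,G_\cI).
\end{equation*}
Draw $\cS'$ from the law of $\cS$ given $(\Upsilon,F^*)$, conditionally independently of everything else. Put $\Phi'=(\cS'_b,\kappa_b|_{\cS'_b})_b$. Since $\Upsilon$ contains Bob's tables, $(\Upsilon,F^*,\Phi')$ and $(\Upsilon,F^*,\Phi)$ have the same law. We claim that
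\begin{equation}
I(\Upsilon;\Phi'|\Sigma)\le n\big(\tfrac12+o(1)\big).\label{eq:copy}
\end{equation}

First, $I(\Upsilon;\cS'|\Sigma)\le I(\Upsilon,\Sigma;\cS'|F^*)=I(\Upsilon;\cS|F^*)$. This is at most the expected divergence of $P_{\cS|\Upsilon,F^*}$ from any law that depends only on $F^*$. We take the product law that uses $\nu$ for closed boxes, and the law of $\cS_b$ given the disclosed $\xi_b$ for open boxes.

Expand this divergence by the chain rule. Open boxes contribute zero. For a closed box, let $\mu$ be the law of $\xi_b$ given $\Upsilon$, $F^*$ and the preceding sets. The conditional law of $\cS_b$ has density $\mu(\cS_b)/\beta$ with respect to $\nu$. Its divergence from $\nu$ is therefore at most
\begin{equation*}
\log\Ex_\nu\big[(\mu(\cS_b)/\beta)^2\big]\le\log\Big(1+\frac1\beta\sum_a\mu(a)^2\Big).
\end{equation*}
By (\ref{eq:coll}), we obtain $I(\Upsilon;\cS'|\Sigma)\le n\,o(1)$.

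Next we bound $H(\Phi'|\cS',\Sigma)$. For an open box, $\Sigma$ determines $\kappa_b$. For a closed box, $\kappa_b$ and $\tilde\kappa_b$ agree on $\cS'_b$ unless $\xi_b\in\cS'_b$. In that case $\Sigma$ and $(L_b,G_t)$ determine $\kappa_b$. Given $(\Upsilon,F^*)$, the variables $\xi_b$ and $\cS'_b$ are independent, so
\begin{equation*}
\Pr\{\xi_b\in\cS'_b|\Upsilon,F^*\}\le\beta+\sum_a\Pr\{\xi_b=a|\Upsilon,F^*\}^2.
\end{equation*}
By (\ref{eq:coll}), the event that $b$ is closed and $\xi_b\in\cS'_b$ has probability at most $2\beta$ for large $N$. Then (\ref{eq:beta}) gives $H(\Phi'|\cS',\Sigma)\le n/2$. This proves (\ref{eq:copy}).

\emph{Step 3: replacing $\rho$ by $G$.} We show that
\begin{equation}
H(\Omega_\cI|\rho,\Sigma_0)\le H(\Omega_\cI|G_\cI,\Sigma_0)+n.\label{eq:label}
\end{equation}
Condition on $\Sigma_0$, which fixes $\cI$. Let $f(\omega|g)$ be the conditional law of $\Omega_\cI$ given $G_\cI=g$, taken to be an arbitrary distribution if $g$ has probability zero. Put $q(\omega)=f(\omega|\rho(\omega))$, where $\rho(\omega)=(\rho_t(\omega_t))_{t\in\cI}$. The normalized $q$ is a distribution that depends only on $\rho$. Hence
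\begin{equation*}
H(\Omega_\cI|\rho)\le-\Ex\log q(\Omega_\cI)+\log\Ex\sum_\omega q(\omega).
\end{equation*}
The first term is $H(\Omega_\cI|G_\cI)$. For the second, condition also on $(\Omega_\cI,G_\cI)$, and consider all $\omega$ that differ from $\Omega_\cI$ exactly on a given subset of $\cI$. By property (b), $\rho(\omega)$ has the same law for all of them: it is uniform on that subset and agrees with $G_\cI$ elsewhere. Their total expected contribution is thus at most $1$. There are at most $2^n$ subsets, which proves (\ref{eq:label}).

\emph{Step 4: the conversion.} Put $F'=(\Phi,F^*)$. For large $N$,
\begin{align}
&H(K|Z^n,\sE,F)\nonumber\\
&\le H(K|\rho,\Sigma_0)+n\,o(1)\label{eq:c1}\\
&\le H(\Omega_\cI|\rho,\Sigma_0)+H(K|\Omega_\cI,\Sigma)+n\,o(1)\label{eq:c2}\\
&\le H(\Omega_\cI,K|\Sigma)+n(1+o(1))\label{eq:c3}\\
&\le H(\Omega_\cI,K|\Sigma,\Phi')+2n\label{eq:c4}\\
&\le H(\Omega_\cI,K|L^\circ,\sE,F')+2n.\label{eq:c5}
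\end{align}
Here (\ref{eq:c1}) follows from (\ref{eq:cheap}); (\ref{eq:c2}) holds because $\rho$ and $\Omega_\cI$ determine $G_\cI$; (\ref{eq:c3}) follows from (\ref{eq:label}); and (\ref{eq:c4}) follows from (\ref{eq:copy}). For (\ref{eq:c5}), drop $(h,\tilde\kappa,G_\cI)$ from the conditioning. Every remaining variable other than $\Phi'$ is a function of $(\Upsilon,F^*)$, so $\Phi'$ may be replaced by $\Phi$.

Alice and Bob can produce $(\sA,\sB,\sE,F')$ with exactly its present law from $Q^{\otimes nk}$ alone. Alice draws her pads and $(G,\xi,\Phi)$, and announces $\Phi$. Bob draws his pads and completes his tables with independent uniform entries. This has the right law by property (a), because $\xi_b\in\cS_b$. They then run the original protocol, followed by the operations of Step 1.

For $t\in\cI$, let $u_t=(J_t,s_t,s'_t)$ be the first open box of sample $t$. They output the label $J_t$ and the block
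\begin{equation*}
\mathbf W_t=(X_{0,t}+s_t,\ Y_{0,t}+s'_t).
\end{equation*}
For $t\notin\cI$, they output the label $0$ and a fixed block. Bob also outputs $K$. This defines $\pi$.

Write $V_t$ and $T_t$ for the variables of box $(t,u_t)$. The list $L^\circ$ contains $T_t$ and $\Omega_t+V_t$ for each $t\in\cI$. Moreover, $V_t$ consists of $\mathbf W_t$ and $\ell_{J_t}(\mathbf W_t)$ further bits, and $(T_\cI,F')$ determines $\hat E^{nk}$. Therefore
\begin{align*}
&H(\Omega_\cI,K|L^\circ,\sE,F')\le H(V_\cI,K|T_\cI,\sE,F')\\
&\qquad\le H(\mathbf W^n,K|\hat E^{nk},\sE,F')+\sum_t\Ex\,\ell_{J_t}(\mathbf W_t).
\end{align*}
Alice's view in $\pi$ contains $(\sA,F)$, so her uncertainty about $K$ is at most $H(K|\sA,F)$. Together with (\ref{eq:c5}), this proves (\ref{eq:sim}).\hfill$\square$

\section{Proof of Proposition~\ref{pr:key}}\label{app:key}
Suppose that a protocol satisfies (\ref{eq:k1})--(\ref{eq:k4}). Let Alice draw $K_0$ herself and announce it. This lowers Eve's equivocation by at most $H(K_0)$, and gives a conversion of value at least $H(A',B')-R-2\epsilon$. Letting $\epsilon\downarrow0$ yields $\Delta(Q\to Q')\le R$.

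Conversely, let $R>\Delta(Q\to Q')$. Choose a conversion $\pi$, of length $n$, with $\bar P_\pi$ as close to $Q'$ as we wish and $\bar H-\val(\pi)<R$, where $\bar H=H(\bar P_\pi)$. As before, we may assume that every $W_t$ has law $\bar P_\pi$.

Run $\pi$ independently $r$ times, and let $D$ be Eve's total view. For each $t$, permute the $r$ copies of $W_t$ by a secret uniform permutation. Let $\sigma$ collect these $n$ independent permutations, and let $\tilde W$ be the resulting array. Each entry still has law $\bar P_\pi$. Given $D$ and the original array, the columns are independent, and each is uniform on its type class. With $d$ the number of possible output pairs, it follows that
\begin{equation}
nr\bar H-nd\log(r+1)\le H(\tilde W|D)\le nr\bar H.\label{eq:type}
\end{equation}
Since $(\tilde W,\sigma)$ is in bijection with the original array and $\sigma$,
\begin{equation*}
H(K^r,\sigma|\tilde W,D)\ge rH(W^n,K|\sE,F)+H(\sigma)-nr\bar H.
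\end{equation*}

Repeat this whole construction many times. Bob conveys $K^r$ to Alice by Slepian--Wolf coding under a one-time pad. This uses asymptotically $rH(K|\sA,F)$ key bits per repetition. By privacy amplification \cite{ckbook}, they extract from $(K^r,\sigma)$ a key of asymptotically $H(K^r,\sigma|\tilde W,D)$ bits per repetition, nearly uniform and nearly independent of the arrays and of Eve's view.

Counting the key spent on $\sigma$, the net key rate is asymptotically at most $\bar H-\val(\pi)<R$. Conditions (\ref{eq:k2}) and (\ref{eq:k4}) hold by construction, and (\ref{eq:k3}) follows from (\ref{eq:type}) for large $r$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
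\bibitem{kdw} A. Khisti, S. Diggavi, and G. Wornell, ``Secret-key generation using correlated sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012.
\bibitem{per} V. M. Prabhakaran, K. Eswaran, and K. Ramchandran, ``Secrecy via sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 11, 2012.
\bibitem{bps} G. Bassi, P. Piantanida, and S. Shamai, ``Secret key generation over noisy channels with correlated sources,'' arXiv:1609.08330, 2016.
\bibitem{ck} D. Cao and W. Kang, ``Secret key generation from correlated sources and secure link,'' arXiv:1704.05220, 2017.
\bibitem{rw} R. Renner and S. Wolf, ``New bounds in secret-key agreement: The gap between formation and secrecy extraction,'' in \emph{Proc. EUROCRYPT}, 2003.
\bibitem{cehhor} M. Christandl, A. Ekert, M. Horodecki, P. Horodecki, J. Oppenheim, and R. Renner, ``Unifying classical and quantum key distillation,'' in \emph{Proc. TCC}, 2007.
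\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{lecam} L. Le Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{buscemi} F. Buscemi, ``All entangled quantum states are nonlocal,'' \emph{Phys. Rev. Lett.}, vol. 108, 200401, 2012.
\bibitem{ga} A. A. Gohari and V. Anantharam, ``Information-theoretic key agreement of multiple terminals---Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
\bibitem{ggk} A. Gohari, O. G\"unl\"u, and G. Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 10, 2020.
\bibitem{mw} L. Masanes and A. Winter, ``A non-distillability criterion for secret correlations,'' \emph{Quantum Inf. Comput.}, vol. 10, 2010.
\bibitem{pa} G. Prettico and A. Ac\'in, ``Can bipartite classical information resources be activated?'' arXiv:1203.1445, 2012.
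\bibitem{pgr} J. Pauwels, N. Gisin, and R. Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{winter} A. Winter, ``Secret, public and quantum correlation cost of triples of random variables,'' in \emph{Proc. IEEE ISIT}, 2005.
\bibitem{wy} A. Winter and D. Yang, ``Potential capacities of quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 3, 2016.
\bibitem{lyq} A.-X. Liu, X.-H. Yu, and C.-F. Qiao, ``Locking two-way distillable entanglement and the secret key rate with one classical bit,'' arXiv:2612.26590, 2026.
\bibitem{ag} H. Abin and A. Gohari, ``On the source model key agreement problem,'' arXiv:2502.00294, 2025.
\bibitem{gs} M. Gastpar and E. Sula, ``Relaxed Wyner's common information,'' in \emph{Proc. IEEE ITW}, 2019.
\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
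\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{dueck} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 6, 1981.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, no. 3, 2021.
\bibitem{mnsz} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, ``A second moment proof of the spread lemma,'' preprint, 2022.
\bibitem{ckbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011, ch.~17.
\end{thebibliography}

\end{document}
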